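# Location and shape of a sheared rectangular facility in $\mathbb R^n$. Nearly optimal convex programs and their size

Claude

*Autonomous unpublished manuscript*

**Abstract**

We seek a facility of given volume with least average distance to a demand. The facility is a sheared rectangle or ellipsoid: the $i$th coordinate of its center may depend on the preceding coordinates of the point. For given axes this is a convex program, and we compare its value with that of the best measurable shape. With given axes, rectangles with polynomial centers of degree $\lceil\log n\rceil$ lose at most a factor $e+o(1)$, for every norm and every demand. Suppose that the axes may be chosen, $n$ is large and $\log n\le d\le\log^{3/2}n$. Then the worst loss of degree $d$, over all norms and demands, is $1+\Theta(\log n/d)$ for ellipsoids, and $\sqrt{\pi e/6}$ times this for rectangles. No other linear space of centers does essentially better: for small fixed $\varepsilon$ and large $n$, the number of parameters needed to come within $1+\varepsilon$ of the limits $1$ and $\sqrt{\pi e/6}$ is $n^{\Theta(\log n/\varepsilon)}$.

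*Keywords:* Regional location; Average distance; Triangular maps; Convex bodies

## 1. The model

The Weber problem asks for the point with least mean distance to a demand. In its regional version [2] the facility occupies a set $S\subset\mathbb R^n$, and its cost is

$$\overline d_A(S)=\frac1{\mu(S)}\int_Sf(x)\,dx,\qquad f(x)=\int_A\gamma(x-a)\,dp(a).$$

Here $\mu$ is Lebesgue measure, $\gamma$ is a gauge, and the demand $p$ is a probability measure on $A\subset\mathbb R^n$ with finite mean $\overline a$. For $k>0$, let $v(k)$ be the infimum of this cost over all measurable sets with $k\le\mu(S)<\infty$.

Carrizosa, Muñoz-Márquez and Puerto [1] made the shape a decision variable. They considered the sets $\{c+\alpha\cdot u:u\in T\}$, where $T$ is a template and $\alpha\cdot u=(\alpha_1u_1,\dots,\alpha_nu_n)$, and proved that the cost is convex in $(c,\alpha)$. The best of all shapes is a level set of $f$, which can be as complicated as the gauge itself. It is therefore natural to ask whether a convex program of their kind can come close to $v(k)$ in every instance, and how many variables it needs.

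The closest known results concern affine images of a fixed body. For a norm and one demand point, finding the best ellipsoid amounts to minimizing the mean norm over the positions of the unit ball. The classical bound on the loss is $O(\log n)$, see [3]. Its exact worst order is $\sqrt{\log n}$, by the work of Paouris and Pathak [4] and of Bizeul [5]. Bizeul and Klartag [6] showed that, after a polylogarithmic dilation, any isotropic convex body contains most of any other. Polynomial triangular maps have been used to approximate Knothe's map [7] for smooth densities [8,9]. Here we need bounds that hold uniformly over all convex bodies.

In this paper we keep the formula of [1] and let the center vary. The template $T$ is one of

$$Q=[-\sqrt3,\sqrt3]^n,\qquad B=\{u:|u|\le\sqrt n\},$$

and $U$ is uniformly distributed on $T$. A *center* is an integrable Borel map $c:T\to\mathbb R^n$ such that $c_i(u)$ depends only on $u_1,\dots,u_{i-1}$. A *shear* is a map $F(u)=c(u)+\alpha\cdot u$ with all $\alpha_i>0$, and we write $T(c,\alpha)=F(T)$. Given a linear space $\mathcal V$ of centers, the problem is

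$$\inf\ \overline d_A(T(c,\alpha))\qquad\text{s.t.}\quad\mu(T)\prod_{i=1}^n\alpha_i\ge k,\quad\alpha>0,\quad c\in\mathcal V.\tag{1}$$

Constant centers and $T=Q$ give the problem of [1]. The polynomial centers of degree at most $d$ form a space $\mathcal P_d$ of dimension $\binom{n+d}{d+1}\le n^{d+1}$.

The *loss* $\ell(T,\mathcal V)$ is the supremum, over all norms, demands and volumes $k$, of the value of Problem (1) divided by $v(k)$. The loss *with free axes*, $\ell^*(T,\mathcal V)$, is defined in the same way, allowing the sets $R\,T(c,\alpha)$ with $R$ orthogonal. Put

$$\omega_B=1,\qquad\omega_Q=\sqrt{\pi e/6}=1.193\ldots$$

The ratio $\pi e/6$ is known in coding theory as the shaping gain of the ball over the cube [10].

Section 2 collects the basic properties of the model. In Section 3 we prove that $\ell(Q,\mathcal P_{\lceil\log n\rceil})\le e+o(1)$ and that $\ell^*(T,\mathcal P_d)\le(1+o(1))\,\omega_Tn^{2/d}$. The second bound follows from a theorem on arbitrary convex bodies. In Section 4 we prove lower bounds for arbitrary linear spaces of centers. Together they give, for large $n$,

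$$\ell^*(T,\mathcal P_d)=\omega_T\Big(1+\Theta\Big(\frac{\log n}d\Big)\Big),\qquad\log n\le d\le\log^{3/2}n.$$

They also show that, with given axes, rectangles need $n^{\Theta(\log n)}$ parameters to have bounded loss.

Throughout, $|\cdot|$ is the Euclidean norm, $B_2^n$ is its unit ball, and $G$ is a standard Gaussian vector. The letters $C$ and $c_0$ denote positive absolute constants, whose values may change. "Large $n$" means larger than an absolute constant, unless stated otherwise. By Stirling's formula,

$$\frac1{3\sqrt n}\le\frac{\omega_T^n\,\mu(T)}{(2\pi e)^{n/2}}\le1.\tag{2}$$

## 2. Properties of the average distance to a sheared facility

### 2.1. General properties

The convexity argument of [1] survives the change of model.

**Theorem 1.** *One has $\mu(T(c,\alpha))=\mu(T)\prod_i\alpha_i$ and $\overline d_A(T(c,\alpha))=\mathbb Ef(c(U)+\alpha\cdot U)$. Problem (1) is a convex program.*

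**Proof.** A shear $F$ is injective, since $u_1,u_2,\dots$ can be recovered in turn from $F(u)$. By Fubini's theorem it multiplies volumes by $\prod_i\alpha_i$. Thus $F(U)$ is uniform on $F(T)$. The objective is an average of convex functions of $(c,\alpha)$, and the constraint is a lower bound on the concave function $\sum_i\log\alpha_i$. ∎

### 2.2. As a function of the volume

Let $K_t=\{f\le t\}$ and $t_k=\min\{t:\mu(K_t)\ge k\}$. The triangle inequality and Jensen's inequality give

$$f(x+y)\le f(x)+\gamma(y),\qquad\gamma(x-\overline a)\le f(x).\tag{3}$$

In particular, $K_{t_k}$ is a convex body.

**Lemma 2.** *Dilating a facility about $\overline a$ by $\lambda\ge1$ multiplies its cost by at most $\lambda$. Moreover, $v(k)\ge\frac n{n+1}t_k$.*

**Proof.** By (3), $f(x+(\lambda-1)(x-\overline a))\le\lambda f(x)$, which is the first assertion. It implies $\mu(K_{\lambda t})\ge\lambda^n\mu(K_t)$, and hence $\mu(K_s)\le(s/t_k)^nk$ for $s<t_k$. If $\mu(S)\ge k$, then

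$$\overline d_A(S)=\int_0^\infty\frac{\mu(S\setminus K_s)}{\mu(S)}\,ds\ge\int_0^{t_k}\big(1-(s/t_k)^n\big)\,ds=\frac n{n+1}t_k.\qquad∎$$

### 2.3. Convexity of the facility

A sheared template need not be convex, but it can be replaced by a convex set that does not depend on the instance. The next result is an analogue, for uniform distributions, of the log-concave projection of [11]. It is not used later.

**Theorem 3.** *For every bounded measurable $S$ with $\mu(S)>0$ there is a convex set $E$ of the same volume such that $\overline d_A(E)\le\overline d_A(S)$ for all gauges and all demands.*

**Proof.** Consider the measurable functions $0\le h\le1$, supported in the closed convex hull of $S$, such that $\int\phi h\le\int_S\phi$ for every convex $\phi:\mathbb R^n\to\mathbb R$. They form a nonempty weak-$*$ compact set, and all have integral $\mu(S)$. Choose one that minimizes $\int|x|^2h$. Let $E$ be the set of density points of $\{h>0\}$, and let $E'$ be the set of midpoints of pairs of distinct points of $E$.

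Suppose that such a midpoint $z=(x+y)/2$ is a density point of $\{h<1\}$. Then there are $\delta>0$ and a set $V$ of positive measure, in a small ball about $0$, such that $h\ge\delta$ on $x+V$ and $y+V$, and $h\le1-2\delta$ on $z+V$. The function

$$h-\delta1_{x+V}-\delta1_{y+V}+2\delta1_{z+V}$$

is admissible and has a smaller second moment, a contradiction. Hence $h=1$ almost everywhere on $E'$.

Now let $x,y\in E$, possibly equal, and let $z$ be close to $(x+y)/2$. Both $E$ and $2z-E$ fill more than half of a small ball about $x$, so $z\in E'$. Thus $E'$ is open and contains $E$. Since $h=1$ almost everywhere on this open set, also $E'\subset E$. Therefore $E$ is open and midpoint convex, hence convex, and $h=1_E$ almost everywhere. It remains to take $\phi=f$. ∎

## 3. Determining a nearly optimal solution

### 3.1. With given axes

The next lemma is proved by keeping only the long chords of a body, a device used in [12]. A map is *multi-affine* if it is affine in each variable separately.

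**Lemma 4.** *Every convex body $K\subset\mathbb R^n$ contains the image of $[-1,1]^n$ under a multi-affine shear with $2^n\prod_i\alpha_i\ge n!\,n^{-n}\mu(K)$.*

**Proof.** We use induction, the case $n=1$ being trivial. For $s>0$, let $C_s\subset\mathbb R^{n-1}$ be the compact convex set of points over which $K$ has a chord of length at least $s$ in the last coordinate direction. Put $\phi(s)=\mu(C_s)^{1/(n-1)}$. Then $\mu(K)=\int\phi^{n-1}$, and $\phi$ is concave on its support by the Brunn–Minkowski inequality.

Let $s_0$ maximize $s\phi(s)^{n-1}$, with maximum $V$. The convex region under the graph of $\phi$ lies below the convex curve $sy^{n-1}=V$ and touches it at $s_0$. It therefore lies below the tangent $y=\phi(s_0)(n-s/s_0)/(n-1)$. Integration gives

$$\mu(K)\le\Big(\frac n{n-1}\Big)^{n-1}s_0\,\mu(C_{s_0}).\tag{4}$$

Let $F'$ be the shear given by the induction hypothesis for $C_{s_0}$, and put $\alpha_n=s_0/2$. For $u\in\{-1,1\}^{n-1}$, let $c_n(u)$ be the height of the midpoint of the chord over $F'(u)$, and extend $c_n$ multi-affinely. The resulting shear maps the vertices of the cube into $K$. Being multi-affine, it maps the whole cube into $K$. The volume bound follows from (4). ∎

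We now discard the terms of high degree, as in Pisier's estimate of the Rademacher projection [3].

**Theorem 5.** *Let $n,d\ge1$, and let $\gamma$ be a gauge with $\gamma(-x)\le\kappa\gamma(x)$ for all $x$. For every demand and every $k>0$, the value of Problem (1) with $T=Q$ and $\mathcal V=\mathcal P_d$ is at most*

$$e\big(1+\kappa\sqrt{n\,3^{-d-1}}\big)\,v(k).$$

*In particular, $\ell(Q,\mathcal P_{\lceil\log n\rceil})\le e+o(1)$.*

**Proof.** We may rescale the template to $[-1,1]^n$. Apply Lemma 4 to $K_{t_k}$, and write the shear as $F(u)=\sum_JF_J\prod_{i\in J}u_i$. By John's theorem there is a Euclidean norm $|\cdot|_0$ with

$$|x|_0\le\max\{\gamma(x),\gamma(-x)\}\le\sqrt n\,|x|_0.$$

By (3), $|F-\overline a|_0\le\kappa t_k$. Parseval's identity on the vertices gives $\sum_{J\ne\emptyset}|F_J|_0^2\le\kappa^2t_k^2$.

Let $F^{(d)}$ consist of the terms with $|J|\le d$. It is a shear with the same $\alpha$. On the solid cube the monomials are orthogonal, with mean square $3^{-|J|}$. Hence

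$$\mathbb Ef(F^{(d)}(U))\le t_k+\mathbb E\gamma\big(F^{(d)}(U)-F(U)\big)\le t_k\big(1+\kappa\sqrt{n\,3^{-d-1}}\big).$$

Dilation about $\overline a$ by $n/(n!)^{1/n}$ gives a feasible facility. The result follows from Lemma 2 and the inequality $(n+1)^n\le e^nn!$. ∎

### 3.2. With random axes

To go below the factor $e$, we show that in a random basis each coordinate of a random point, given the preceding ones, is nearly Gaussian.

In the rest of Section 3, $n$ is large. Put $\eta=n^{-1/1000}$ and $b=\lceil\sqrt n\rceil$, and let $m$ be the largest multiple of $b$ with $m\le(1-\eta)n$. Split $\{1,\dots,m\}$ into consecutive blocks of length $b$, and let $i'$ be the first index of the block of $i$.

Let $X$ be a random vector with a density, such that $j\le|X|^2\le j+1\le2n$ for some constant $j$. Let $\theta_1,\dots,\theta_n$ be an independent, uniformly distributed orthonormal basis. Put $X_i=\langle X,\theta_i\rangle$, and let $\mathcal F_i$ be generated by the $\theta_l$ and $X_l$ with $l<i$. Define

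$$z_i=\mathbb E[X\mid\mathcal F_i],\qquad\Gamma_i=\operatorname{Cov}(X\mid\mathcal F_i),\qquad n_i=n-i+1,\qquad s_i^2=\operatorname{tr}\Gamma_i/n_i.$$

For $i\le m$ one has $n_i\ge\eta n$ and $s_i^2\le2/\eta$.

Let $H_i$ be the distribution function of $X_i$ given $\mathcal F_i$ and $\theta_i$. Put $g_i=\Phi^{-1}(H_i(X_i))$, where $\Phi$ is the standard normal distribution function. For each fixed basis, $g=(g_1,\dots,g_m)$ is standard Gaussian, and $X_1,\dots,X_i$ are almost surely Borel functions of $g_1,\dots,g_i$.

The next proof combines Sudakov's theorem on typical projections, in the quantitative manner of [13], with the pinning argument of [14]. A related conditional limit theorem appears in [15].

**Lemma 6.** *The errors $w_i=X_i-\langle z_{i'},\theta_i\rangle-s_{i'}g_i$, $i\le m$, satisfy $\mathbb E|w|^2\le C\eta^{-2}n^{35/36}$.*

**Proof.** Write $\operatorname{Av}Z_i=m^{-1}\sum_{i\le m}\mathbb EZ_i$. Given $\mathcal F_i$, the vector $\theta_i$ is independent of $X$. It is uniform on the unit sphere of an $n_i$-dimensional subspace that contains $Y=X-z_i$. Let $\zeta>0$ be independent of everything else, with $n_i\zeta^2\sim\chi^2_{n_i}$. Then $\xi=\zeta\theta_i$ is Gaussian in that subspace, with covariance $I/n_i$.

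*Step 1: the covariances.* Linear regression on $X_i$ and the Cauchy–Schwarz inequality give

$$\mathbb E\big[|z_{i+1}-z_i|^2\mid\mathcal F_i\big]\ge\mathbb E_\xi\frac{|\Gamma_i\xi|^2}{\langle\Gamma_i\xi,\xi\rangle}\ge\frac{(\operatorname{tr}\Gamma_i^2)^2}{\operatorname{tr}\Gamma_i^2\operatorname{tr}\Gamma_i+2\operatorname{tr}\Gamma_i^3}\ge\frac{\operatorname{tr}\Gamma_i^2}{6n}.$$

Since $(z_i)$ is a martingale, $\sum_i\mathbb E|z_{i+1}-z_i|^2\le2n$. Therefore

$$\operatorname{Av}\operatorname{tr}\Gamma_i^2\le Cn,\qquad\operatorname{Av}|z_i-z_{i'}|^2\le C\sqrt n.\tag{5}$$

*Step 2: the distribution functions.* Condition on $\mathcal F_i$, and let $X'$ be an independent copy of $X$. Then $\mathbb E|X-X'|^2=2n_is_i^2$ and

$$\operatorname{Var}\langle X,X'\rangle=\operatorname{tr}\Gamma_i^2+2\langle\Gamma_iz_i,z_i\rangle\le4n(\operatorname{tr}\Gamma_i^2)^{1/2}.$$

As $|X|^2$ varies by at most $1$, it follows that $\operatorname{Var}|X-X'|^2\le2+32n(\operatorname{tr}\Gamma_i^2)^{1/2}$.

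Let $H$ be the distribution function of $Z_i=\langle Y,\xi\rangle$ given $\xi$, and put $\Delta_i=\int(H(x)-\Phi(x/s_i))^2dx$. We use the identity

$$\int(H-H^*)^2=\mathbb E|Z-W|-\tfrac12\mathbb E|Z-Z'|-\tfrac12\mathbb E|W-W'|,$$

where $Z,Z'\sim H$ and $W,W'\sim H^*$ are independent. Averaging over $\xi$ gives

$$\begin{aligned}\mathbb E_\xi\Delta_i&=\sqrt{\frac2\pi}\;\mathbb E\Big[\sqrt{\frac{|Y|^2}{n_i}+s_i^2}-\frac{|X-X'|}{2\sqrt{n_i}}-\frac{s_i}{\sqrt2}\Big]\\&\le\mathbb E\Big|\sqrt2s_i-\frac{|X-X'|}{\sqrt{n_i}}\Big|\le\frac{(\operatorname{Var}|X-X'|^2)^{1/4}}{\sqrt{n_i}},\end{aligned}$$

where Jensen's inequality was applied to the first square root. By (5), $\operatorname{Av}\Delta_i\le C\eta^{-1/2}n^{-1/8}$.

*Step 3: the coupling.* Given $\mathcal F_i$ and $\xi$, the variables $Z_i$ and $s_ig_i$ are monotonically coupled. Their mean distance is therefore $\int|H(x)-\Phi(x/s_i)|\,dx$. Splitting this integral at $|x|=y:=n^{1/24}$, one has

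$$\operatorname{Av}|Z_i-s_ig_i|\le(2y\operatorname{Av}\Delta_i)^{1/2}+\frac4{\eta y}\le C\eta^{-1}n^{-1/24}.$$

Both variables have fourth moment at most $C\eta^{-2}$. Hölder's inequality then gives $\operatorname{Av}(Z_i-s_ig_i)^2\le C\eta^{-2}n^{-1/36}$. Finally,

$$w_i=(Z_i-s_ig_i)+(1-\zeta)\langle Y,\theta_i\rangle+\langle z_i-z_{i'},\theta_i\rangle+(s_i-s_{i'})g_i.$$

The second term has mean square at most $4/(\eta^2n)$. By (5), the average square of the third is at most $C/(\eta\sqrt n)$. For the fourth, note that $\operatorname{tr}\Gamma_i=\mathbb E[|X|^2\mid\mathcal F_i]-|z_i|^2$, so that

$$(s_i-s_{i'})^2\le|s_i^2-s_{i'}^2|\le\frac{1+2\sqrt{2n}\,|z_i-z_{i'}|}{\eta n}+\frac{2nb}{(\eta n)^2}.$$

This has average at most $C\eta^{-2}n^{-1/4}$, and $g_i$ is independent of $\mathcal F_i$. ∎

The scales $s_{i'}$ are random, whereas those of a shear are constant. We shall fix them by passing to an event of small probability, and then steer the Gaussian input into that event one coordinate at a time. The tool is a known form of Gaussian concentration, see [16,17], whose proof we recall.

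**Lemma 7.** *Let $\mathcal E\subset\mathbb R^m$ be a Borel set of Gaussian measure $\pi_0>0$. There is a Borel map $\Psi$, with $\Psi_i(u)$ depending only on $u_1,\dots,u_i$, such that $\Psi(G)\in\mathcal E$ almost surely and $\mathbb E\exp(|\Psi(G)-G|^2/8)\le\pi_0^{-1/2}$.*

**Proof.** Let $\varphi$ be the standard normal density. If the increasing map $S$ carries $\varphi$ to a density $h\varphi$, then $h(S)\varphi(S)S'=\varphi$ almost everywhere. Since $(1+S')/2\ge\sqrt{S'}$,

$$1\ge\int\varphi\Big(\frac{x+S}2\Big)\frac{1+S'}2\,dx\ge\int e^{(S-x)^2/8}\,h(S)^{-1/2}\varphi(x)\,dx.$$

Let $\Psi$ be Knothe's map [7] from the Gaussian measure to its normalized restriction to $\mathcal E$. Thus $\Psi_i$ is the increasing map onto the conditional law of the $i$th coordinate given the preceding ones. Apply the inequality for $i=m,\dots,1$. The product of the conditional densities $h$ equals $1/\pi_0$ on $\mathcal E$, and the result follows. ∎

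A convex body $K$ is *isotropic* if its uniform distribution has mean $0$ and covariance $I$. Let $\|\cdot\|_K$ be its gauge, and let $M(K)$ be the mean of $\|\cdot\|_K$ on the unit sphere. We need three known facts.

* An isotropic body satisfies $B_2^n\subset K\subset(n+1)B_2^n$, see [18].
* An isotropic body satisfies $M(K)\le C\log n/\sqrt n$, see [6, Corollary 1.7 and (10)].
* If $K$ is symmetric, its projection on a random $m$-dimensional subspace contains the centered ball of radius $c_0\sqrt{1-m/n}/M(K)$, with probability at least $1-Ce^{-c_0(n-m)}$. This is the dual form of the low $M^*$ estimate [19, Chapter 7].

**Lemma 8.** *Let $K$ be isotropic. In suitable orthonormal coordinates there are a shear $F(u)=c(u)+\alpha\cdot u$, defined on all of $\mathbb R^n$, and a Borel set $\mathcal B\subset\mathbb R^m$ of Gaussian measure at most $\exp(-n^{3/4})$, such that:*

(i) *$|c|\le Cn$ and $\alpha_i\le2\eta^{-1/2}$; for $i\le m$, $\alpha_i=\alpha_{i'}$ and $c_i$ depends only on $u_1,\dots,u_{i'-1}$;*

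(ii) *$\sqrt{2\pi e}\,(\prod_i\alpha_i)^{1/n}\ge e^{-C\eta\log n}\mu(K)^{1/n}$;*

(iii) *$F(u)\in(1+\eta)K$ whenever $|u|\le2\sqrt n$ and $(u_1,\dots,u_m)\notin\mathcal B$.*

**Proof.** At least half of $K$ lies in $\{|x|^2<2n\}$. Hence some shell $K\cap\{j\le|x|^2<j+1\}$, with $j+1\le2n$, has volume at least $\mu(K)/(4n)$. Let $X$ be uniform on this shell, and put $\delta=\eta^{10}$.

By Lemma 6,

$$\mathbb P(|w|>\eta\delta\sqrt n)\le C\eta^{-24}n^{-1/36}=o(1).$$

Also $\mathbb P(|g|>\sqrt n)=o(1)$ and $M(K\cap-K)\le2M(K)$. We can therefore fix a basis with two properties. First, the projection $K'$ of $K$ on the first $m$ coordinates contains $\eta\sqrt nB_2^m$. Second, with probability at least $1/2$,

$$|w|\le\eta\delta\sqrt n,\qquad|g|\le\sqrt n.\tag{6}$$

Round each $s_{i'}$ up to a positive multiple of $\delta$. There are at most $\sqrt n$ blocks, with at most $n$ possible values for each. Hence there is an event $\mathcal G$, of probability at least $\frac12n^{-\sqrt n}$, on which (6) holds and the rounded values are constants $\alpha_1,\dots,\alpha_m\in[\delta,2\eta^{-1/2}]$. Put $\alpha_i=1/n$ for $i>m$.

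To prove (ii), regard $\mathcal G$ as a subset of $K$. Replace each coordinate $X_i$, $i\le m$, by

$$\frac{X_i-\langle z_{i'},\theta_i\rangle}{\alpha_i}=\frac{s_{i'}g_i+w_i}{\alpha_i}.$$

This map divides volumes by $\prod_{i\le m}\alpha_i$. By (6), it carries $\mathcal G$ into $(1+\eta)\sqrt nB_2^m\times[-\sqrt{2n},\sqrt{2n}]^{n-m}$. Since $\mu(\sqrt nB_2^m)\le(2\pi e)^{n/2}$ and $n-m\le2\eta n$,

$$\frac{\mu(K)}{8n^{1+\sqrt n}}\le(1+\eta)^n(2\pi e)^{n/2}(8n)^{\eta n}\prod_{i\le m}\alpha_i,$$

and (ii) follows.

For $i\le m$ write $\langle z_{i'},\theta_i\rangle=\tilde c_i(g)$. Here $\tilde c_i$ depends only on $g_1,\dots,g_{i'-1}$, and $|\tilde c_i|\le\sqrt{2n}$. On $\mathcal G$, the vector $g$ belongs to

$$\mathcal E=\{u\in\mathbb R^m:\operatorname{dist}(\tilde c(u)+\alpha\cdot u,K')\le2\delta\sqrt n\}.$$

Thus $\mathcal E$ has Gaussian measure at least $\frac12n^{-\sqrt n}$. Take $\Psi$ from Lemma 7 and put $c_i=\tilde c_i\circ\Psi$ for $i\le m$. Let $\mathcal B$ be the set where $\Psi(u)\notin\mathcal E$ or $|\Psi(u)-u|>\delta\sqrt n$. Its Gaussian measure is at most $2n^{\sqrt n}e^{-\delta^2n/8}\le\exp(-n^{3/4})$.

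Outside $\mathcal B$, the point $(F_1,\dots,F_m)$ is within $4\eta^{-1/2}\delta\sqrt n\le\eta^2\sqrt n/2$ of $K'$, so it belongs to $(1+\eta/2)K'$. Let $(c_{m+1},\dots,c_n)$ be the shortest vector that completes it to a point of $(1+\eta/2)K$. On $\mathcal B$, let this vector be $0$. Then (i) holds.

If $|u|\le2\sqrt n$, the last $n-m$ coordinates of $\alpha\cdot u$ form a vector of length at most $2/\sqrt n\le\eta/2$. Since $B_2^n\subset K$, this proves (iii). ∎

### 3.3. Polynomial centers with free axes

**Theorem 9.** *Let $n$ be large, $d\ge1$ and $T\in\{Q,B\}$. For every convex body $K\subset\mathbb R^n$ with centroid $0$ there is a set $S=R\,T(c,\alpha)$, with $R$ orthogonal and $c\in\mathcal P_d$, such that*

$$\mu(S)^{1/n}\ge\frac{e^{-C\eta\log n}}{\omega_T\,n^{2/d}}\,\mu(K)^{1/n},\qquad\frac1{\mu(S)}\int_S(\|x\|_K-1)_+\,dx\le2\eta.$$

**Proof.** Every invertible matrix has the form $RW$, with $R$ orthogonal and $W$ lower triangular with positive diagonal. If $F$ is a shear with center in $\mathcal P_d$, so is $WF$. We may therefore assume that $K$ is isotropic, and use the coordinates and the shear $F$ of Lemma 8.

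Let $V=G$ if $T=B$, and $V=U$ if $T=Q$. We first arrange that

$$\mathbb E|F(V)|^2\le Cn^2,\qquad\mathbb P\big(F(V)\notin(1+\eta)K\big)\le n^{-4}.\tag{7}$$

For $V=G$ this follows directly from Lemma 8.

For $T=Q$, let $O$ act by independent uniform orthogonal maps on the blocks, and as the identity on the last $n-m$ coordinates. The blocks of $OU$ are independent and rotation invariant. At a point of squared length $t$, the density of one block relative to the Gaussian measure is the density of $U_1^2+\dots+U_b^2$ at $t$, divided by that of $\chi_b^2$. The numerator is at most $1$, because this is already true of $U_1^2+U_2^2$. The denominator is at least $e^{-C\log^2n}$ when $|t-b|\le\sqrt b\log n$. Applying Hoeffding's inequality to the other values of $t$, we find that the first $m$ coordinates of $OU$ lie in $\mathcal B$ with probability at most

$$e^{C\sqrt n\log^2n-n^{3/4}}+2\sqrt n\,e^{-c_0\log^2n}\le n^{-4}.$$

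Fix an $O$ for which this bound holds. By Lemma 8(i), the map $u\mapsto O^{\mathsf T}F(Ou)$ is a shear with the same $\alpha$. Replacing $F$ by this map, and $K$ by $O^{\mathsf T}K$, gives (7).

Put $\rho=n^{-2/d}$. There is a Markov operator that preserves the law of $V_1$ and multiplies its orthogonal polynomial of degree $l$ by $\rho^l$. In the Gaussian case it is Mehler's operator. In the uniform case it is, up to scale, the Poisson integral of the unit ball of $\mathbb R^3$ acting on functions of one coordinate.

Let $\mathcal N$ be the $n$th tensor power of this operator, and let $F^{(d)}$ be the orthogonal projection of $\mathcal NF$ on the polynomials of degree at most $d$. Neither operation introduces new variables in $c_i$. Hence $F^{(d)}$ is a shear with center in $\mathcal P_d$ and scales $\rho\alpha$. The volume bound for $S=F^{(d)}(T)$ follows from (2) and Lemma 8(ii).

The function $h(x)=\operatorname{dist}(x,(1+\eta)K)$ is convex, $1$-Lipschitz and at most $|x|$. By Jensen's inequality, orthogonality and (7),

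$$\mathbb Eh(F^{(d)}(V))\le\mathbb Eh(F(V))+\rho^d\big(\mathbb E|F(V)|^2\big)^{1/2}\le C/n.$$

By (2), the uniform density on $B$ is at most $3\sqrt n$ times the Gaussian density. Thus $\mathbb Eh(F^{(d)}(U))\le C/\sqrt n\le\eta$ for both templates. Since $B_2^n\subset K$, one has $\|x\|_K\le1+\eta+h(x)$, which completes the proof. ∎

In particular, when $d/\log n\to\infty$, every convex body contains all but a vanishing fraction of a sheared ellipsoid of degree $d$ with asymptotically the same volume radius.

**Theorem 10.** *For large $n$, every $d\ge1$ and $T\in\{Q,B\}$,*

$$\ell^*(T,\mathcal P_d)\le\omega_T\,n^{2/d}\,(1+n^{-1/2000}).$$

**Proof.** Translate the instance so that $K=K_{t_k}$ has centroid $0$. Since $\gamma$ is a norm, $\gamma(y)\le f(y)+f(0)\le2t_k$ for $y\in K$. Hence (3) gives

$$f(x)\le t_k+2t_k(\|x\|_K-1)_+.$$

The set of Theorem 9 therefore costs at most $(1+4\eta)t_k$. Dilate it about $\overline a$ by $\omega_Tn^{2/d}e^{C\eta\log n}$, and apply Lemma 2. ∎

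**Remark 11.** No choice of centers or axes removes the factor $\omega_Q$. Take the Euclidean norm, one demand point at $0$, and $k=\mu(B)$, so that $v(k)\le\sqrt n$. Changing the sign of $U_i$ shows that $\mathbb E[c_i(U)U_i/|U|]=0$. Thus every feasible shear of $Q$ satisfies

$$\mathbb E|F(U)|\ge\mathbb E\langle F(U),U/|U|\rangle=\frac1n\sum_i\alpha_i\;\mathbb E|U|\ge(\omega_Q-o(1))\sqrt n.$$

## 4. An example

We now construct an instance showing that the degrees used above cannot be reduced, and that no other linear space of centers is essentially more economical.

**Theorem 12.** *Let $n$ be large, $T\in\{Q,B\}$, and let $d$ be an integer with $1\le d\le\log^{3/2}n$. Put $r=(\log n)/d$. Every linear space $\mathcal V$ of centers with $\dim\mathcal V\le n^{d+1}$ satisfies*

$$\ell(T,\mathcal V)\ge\omega_T\sqrt{1+\frac{c_0\,r}{\log(2+r)}}.$$

*If $d\ge\log n$, the same bound holds for $\ell^*(T,\mathcal V)$.*

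The demand will be one point, at the origin. The unit ball will be a Euclidean ball cut by random slabs, whose volume is estimated as in Gluskin [20]. The idea is that a space of small dimension cannot adapt to the normals of these slabs. Barron [21] used a dimension argument of this kind for ridge functions, and the use of matching moments to decorrelate them appears in [22].

With a large absolute constant $C_1$, put

$$L=C_1d\log(2+r),\qquad N=\lceil ne^L\rceil,\qquad D=100d,\qquad\sigma^2=2L+20\log\log n.$$

Then $C_1\log\log n\le L\le C\log^{3/2}n$ and $N\le n^{2d}$. If $d\ge\log n$, then also $e^L\ge n^8$. For vectors $\xi_1,\dots,\xi_N$ to be chosen, the norm is

$$\gamma(x)=\max\Big\{|x|,\ \sigma^{-1}\max_i|\langle x,\xi_i\rangle|\Big\}.$$

### 4.1. A weight function

Let $g$ be a standard normal variable. Put $s_0^2=2\log N-\log n$, $\tau=s_0-\log\log n$, and

$$\psi(s)=e^{\tau s-\tau^2/2}\,1_{[0,s_0]}(s),\qquad\lambda=\mathbb E\,g\psi(g).$$

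Then $0\le\psi\le N/\sqrt n$ and $\mathbb E\psi(g)\le1$. Moreover $\lambda=\mathbb E[(g+\tau);\,-\tau\le g\le\log\log n]$, so $\tau-1\le\lambda\le s_0$.

**Lemma 13.** *One can write $\psi=\phi+\chi$, where $|\phi|\le e^{L/4}$, $|\chi|\le N$, and $\mathbb E\chi(g)P(g)=0$ for every polynomial $P$ of degree at most $D$.*

**Proof.** Suppose that $\mathbb E|P(g)|\le1$. Then $|P|\le3e^{D/2}$ on a subset of $[-\sqrt D,\sqrt D]$ of length at least $\sqrt D$. The Remez inequality [23] states that $\sup_I|P|\le(4\mu(I)/\mu(E))^D\sup_E|P|$ for a subset $E$ of an interval $I$. Since $D\le s_0^2\le CC_1(2+r)D$, it gives

$$|\mathbb E\psi(g)P(g)|\le\max_{|s|\le s_0}|P(s)|\le\big(CC_1(2+r)\big)^{D/2}\le e^{L/4}.$$

Here $C$ does not depend on $C_1$, so the last step holds when $C_1$ is large. By the Hahn–Banach theorem in $L^1$, the functional $P\mapsto\mathbb E\psi(g)P(g)$ is represented by some $\phi$ with $|\phi|\le e^{L/4}$. Take $\chi=\psi-\phi$. ∎

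### 4.2. The choice of the norm

Write $\hat u=u/|u|$. Comparison of even moments shows that both templates satisfy

$$\mathbb Ee^{\langle y,U\rangle}\le e^{|y|^2/2}\qquad(y\in\mathbb R^n).\tag{8}$$

Let $\Omega_0$ be the set of $u\in T$ with $|u|\ge(1-n^{-1/3})\sqrt n$ and $\max_i|u_i|\le n^{1/8}$. Its complement has probability at most $n^{-2}$.

Let $\mathcal W$ be the span of $\mathcal V$ and the maps $u\mapsto\alpha\cdot u$, with the norm $\|F\|=\mathbb E|F(U)|$. Its dimension $M$ is at most $n^{3d}$. Take an Auerbach basis $F_1,\dots,F_M$. Thus $\|F_j\|=1$, and the coefficients of any $F\in\mathcal W$ are at most $\|F\|$ in absolute value. Put

$$\Omega=\Big\{u\in\Omega_0:\sum_j|F_j(u)|\le Mn^2\Big\},\qquad q(\xi)=\sum_j\Big|\mathbb E\big[1_\Omega\,\chi(\langle\hat U,\xi\rangle)\langle\xi,F_j(U)\rangle\big]\Big|.$$

Then $\mathbb P(U\notin\Omega)\le2n^{-2}$, and every $F\in\mathcal W$ satisfies $|F|\le Mn^2\|F\|$ almost everywhere on $\Omega$.

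If $d<\log n$, let $\mathcal R=\{I\}$. Otherwise let $\mathcal R$ be an $n^{-2}$-net of the orthogonal group in operator norm, containing $I$ and having at most $(3n^2)^{n^2}$ elements.

**Lemma 14.** *There are $\xi_1,\dots,\xi_N$ with the following properties, which remain true when all $\xi_i$ are replaced by $R^{\mathsf T}\xi_i$, for any $R\in\mathcal R$:*

(a) *$|\langle\xi_i,\xi_j\rangle-n\delta_{ij}|\le n^{2/3}$ for all $i,j$;*

(b) *$\big|N^{-1}\sum_i\phi(\langle\hat U,\xi_i\rangle)\xi_i-\lambda\hat U\big|\le1$ with probability at least $1-e^{-n}$;*

(c) *the set $J=\{i:q(\xi_i)>1\}$ satisfies $e^{L/4}N^{-1}\sum_{i\in J}|\xi_i|\le1$.*

**Proof.** Take independent standard Gaussian vectors. Property (a) is rotation invariant and fails with probability at most $2N^2e^{-c_0n^{1/3}}$.

For a fixed unit vector $x$, the vector $\phi(\langle x,\xi\rangle)\xi$ has mean $\lambda x$, because $\mathbb E\,g\chi(g)=0$. Its marginals are subgaussian with constant $Ce^{L/4}$. Using a $1/2$-net of the sphere, the inequality in (b) fails at $x$ with probability at most $5^n\exp(-c_0ne^{L/2})$. By Fubini's theorem and Markov's inequality, (b) fails for some $R\in\mathcal R$ with probability at most

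$$|\mathcal R|\,(5e)^n\exp(-c_0ne^{L/2})=o(1).$$

For (c), fix unit vectors $x,x'$ and vectors $y,y'$. Put $s=\langle x,\xi\rangle$ and $s'=\langle x',\xi\rangle$, and consider

$$I_0=\mathbb E\big[\chi(s)\chi(s')\langle\xi,y\rangle\langle\xi,y'\rangle\big].$$

Always $|I_0|\le N^2|y||y'|$. Suppose that $|\langle x,x'\rangle|\le n^{-1/4}$. The conditional mean of $\langle\xi,y\rangle\langle\xi,y'\rangle$ given $s,s'$ is then a quadratic polynomial in $s,s'$, with coefficients at most $C|y||y'|$. For $l\le2$, the Hermite expansion of $s^l\chi(s)$ starts at degree at least $D-1$. Mehler's formula therefore gives

$$|I_0|\le CN^2|y||y'|\,n^{-(D-1)/4}.$$

By (8), $\mathbb P(U\in\Omega_0,\ |\langle\hat U,x'\rangle|>n^{-1/4})\le2e^{-\sqrt n/8}$. Expanding the square of each term of $q$ with two independent copies of $U$, we obtain

$$\mathbb E\,q(\xi)^2\le CM^2(Mn^2)^2N^2\big(n^{-(D-1)/4}+e^{-\sqrt n/8}\big)\le n^{-4d}.$$

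Hence $N\,\mathbb P(q(\xi)>1)\le n^{-2}$.

If $d<\log n$, it follows that $J$ is empty with probability $1-o(1)$. If $d\ge\log n$, then for each $R$ one has $\mathbb P(|J|\ge n^3)\le n^{-2n^3}$. So with probability $1-o(1)$, $|J|<n^3$ for all $R\in\mathcal R$. Together with (a) and $e^L\ge n^8$, this gives (c). ∎

**Lemma 15.** *Let $Z(u)=N^{-1}\sum_i\psi(\langle\hat u,\xi_i\rangle)$. Property (a) implies*

$$\mu\{\gamma\le\sqrt n\}^{1/n}\ge(1-\log^{-4}n)\sqrt{2\pi e},\qquad\mathbb P\big(U\in\Omega_0,\ Z(U)>1+n^{-1/16}\big)\le4e^{-n^{1/16}/2}.$$

**Proof.** Each slab $\{|\langle x,\xi_i\rangle|\le\sigma\sqrt n\}$ has Gaussian measure at least $1-2e^{-L}\log^{-10}n$. By the Khatri–Šidák inequality [24], a symmetric slab and a symmetric convex set are positively correlated under the Gaussian measure. Hence $\{\gamma\le\sqrt n\}$ has Gaussian measure at least $\frac12\exp(-5n\log^{-10}n)$.

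The ball $\{|x|^2\le n(1-\log^{-4}n)\}$ has Gaussian measure at most $\exp(-\frac14n\log^{-8}n)$, which is less than half of this. Outside that ball the Gaussian density is at most $(2\pi e)^{-n/2}\exp(\frac12n\log^{-4}n)$. The first assertion follows.

For the second, put $\nu=\lfloor n^{1/8}\rfloor$ and $\tau'=\tau/((1-n^{-1/3})\sqrt n)$. On $\Omega_0$ one has $\psi(\langle\hat u,\xi\rangle)\le e^{\tau'\langle u,\xi\rangle-\tau^2/2}$. By (a), a sum of $j\le\nu$ distinct vectors $\xi_i$ has squared length at most $jn+j^2n^{2/3}$. For distinct indices, (8) therefore gives

$$\mathbb E\Big[1_{\Omega_0}\prod_{l=1}^j\psi(\langle\hat U,\xi_{i_l}\rangle)\Big]\le\exp(C\tau^2j^2n^{-1/3})\le2.$$

Expand $Z^\nu$. An index that repeats an earlier one can be chosen in at most $\nu$ ways, and its factor $\psi/N$ is at most $n^{-1/2}$. Thus

$$\mathbb E[1_{\Omega_0}Z^\nu]\le2(1+\nu/\sqrt n)^\nu\le4,$$

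and Markov's inequality completes the proof. ∎

### 4.3. The cost of a sheared facility

**Proof of Theorem 12.** Take the vectors of Lemma 14 and $k=\mu\{\gamma\le\sqrt n\}$, so that $v(k)\le\sqrt n$. Let $F(u)=c(u)+\alpha\cdot u$ be feasible, and put $\overline\alpha=n^{-1}\sum_i\alpha_i$. The arithmetic–geometric mean inequality, (2) and Lemma 15 give

$$\overline\alpha\ge\omega_T(1-\log^{-4}n).\tag{9}$$

Let $\Omega'$ be the part of $\Omega$ on which $Z\le1+n^{-1/16}$ and the inequality in (b) holds. Then $\mathbb P(U\in\Omega\setminus\Omega')\le\exp(-n^{1/20})$. Define

$$y_1(u)=\frac1N\sum_{i\notin J}\phi(\langle\hat u,\xi_i\rangle)\xi_i,\qquad y_2(u)=\frac1N\sum_{i\notin J}\chi(\langle\hat u,\xi_i\rangle)\xi_i.$$

Since $\psi\ge0$, on $\Omega'$ one has

$$\langle y_1+y_2,F\rangle\le Z\sigma\gamma(F)\le(\sigma+1)\gamma(F).$$

By (b) and (c), $|y_1-\lambda\hat u|\le2$ on $\Omega'$. By the definition of $J$, $|\mathbb E\,1_\Omega\langle y_2,F\rangle|\le\|F\|$. The contribution of $\Omega\setminus\Omega'$ to this last mean is at most $\exp(-n^{1/20})\cdot2N\sqrt n\cdot Mn^2\|F\|\le\|F\|$. Therefore

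$$(\sigma+1)\,\mathbb E\gamma(F(U))\ge\lambda\,\mathbb E\big[1_{\Omega'}\langle\hat U,F(U)\rangle\big]-4\|F\|.\tag{10}$$

We estimate the two parts of $F$ separately. Since $\mathbb P(U\notin\Omega')\le3n^{-2}$ and $U_i^2/|U|\le2\sqrt n$,

$$\mathbb E\big[1_{\Omega'}\langle\hat U,\alpha\cdot U\rangle\big]\ge\overline\alpha\,(\mathbb E|U|-6n^{-1/2})\ge\overline\alpha\sqrt n\,(1-2n^{-1/3}).$$

For the center, condition on $|U_1|,\dots,|U_n|$. These determine whether $U\in\Omega_0$, and the signs remain independent and uniform. The sum $\sum_ic_i(U)\hat U_i$ is then a martingale. Davis's inequality [25] bounds the mean absolute value of a martingale by $C$ times the mean of its square function. Hence

$$\mathbb E\big[1_{\Omega_0}|\langle\hat U,c(U)\rangle|\big]\le Cn^{-3/8}\|c\|.$$

Under the same conditioning, $|c_i(U)+\alpha_iU_i|\ge\alpha_i|U_i|$ with probability at least $1/2$. Jensen's inequality gives $\|F\|\ge\frac12\mathbb E|\alpha\cdot U|$, and so $\|c\|\le3\|F\|$.

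Insert these estimates in (10), and use $\|F\|\le\mathbb E\gamma(F(U))$. We obtain

$$(\sigma+6)\,\mathbb E\gamma(F(U))\ge\lambda\overline\alpha\sqrt n\,(1-2n^{-1/3}).\tag{11}$$

The same argument, with the vectors $R^{\mathsf T}\xi_i$, proves (11) for $RF$ whenever $R\in\mathcal R$. Since $|x|\le\gamma(x)\le2\sqrt n|x|$, moving $R$ by $n^{-2}$ changes the cost by a factor at most $1+2n^{-3/2}$. Thus, when $d\ge\log n$, (11) holds up to this factor for every orthogonal $R$.

By (9) and (11), the loss is at least $\omega_T\lambda'/(\sigma+6)$, where $\lambda'=(1-2\log^{-4}n)\lambda$. The bounds on $L$ give

$$\lambda'^2=2L+\log n+o(\log n),\qquad(\sigma+6)^2=2L+o(\log n),\qquad(\sigma+6)^2\le CL.$$

Hence $\lambda'^2/(\sigma+6)^2\ge1+c_0(\log n)/L$, as required. ∎

The upper and lower bounds can now be put together.

**Corollary 16.** *Let $T\in\{Q,B\}$.*

(i) *For large $n$ and $\log n\le d\le\log^{3/2}n$, one has $\ell^*(T,\mathcal P_d)=\omega_T(1+\Theta(\log n/d))$. For any sequence $d=d(n)$, $\ell^*(T,\mathcal P_d)\to\omega_T$ if and only if $d/\log n\to\infty$.*

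(ii) *There is an absolute $\varepsilon_0>0$ such that, for $0<\varepsilon\le\varepsilon_0$ and $n\ge n_0(\varepsilon)$, the least dimension of a space $\mathcal V$ with $\ell^*(T,\mathcal V)\le(1+\varepsilon)\omega_T$ is $n^{\Theta(\log n/\varepsilon)}$. The implied constants are absolute.*

(iii) *For fixed $\Lambda>e$ and $n\ge n_0(\Lambda)$, the least dimension of a space $\mathcal V$ with $\ell(Q,\mathcal V)\le\Lambda$ is $n^{\Theta(\log n)}$. The implied constants depend on $\Lambda$.*

**Proof.** Part (i) follows from Theorems 10 and 12, Remark 11, and the monotonicity of the loss in $d$. For (ii), use Theorem 10 with $d=\lceil8\log n/\varepsilon\rceil$ and Theorem 12 with $d=\lfloor c_1\log n/\varepsilon\rfloor$, where $c_1$ is a small absolute constant and $\varepsilon_0=c_1/2$. For (iii), use Theorem 5, and Theorem 12 with $d=\lfloor c_2\log n\rfloor$, where $c_2$ is small in terms of $\Lambda$. ∎

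## 5. Conclusions

Letting each coordinate of the center depend on the preceding coordinates preserves both the volume constraint and the convexity of the model of [1]. For norms, in high dimension and with suitable axes, the resulting program is asymptotically exact for ellipsoids once $d/\log n\to\infty$. For rectangles its worst loss then tends to $\sqrt{\pi e/6}$. Among linear spaces of centers, polynomials use the least possible number of parameters, up to a constant in the exponent.

Theorem 5 holds in every dimension and for all gauges, whereas the results with free axes are asymptotic and concern norms. Their numerical exponents have not been optimized, and the choice of the axes is not part of the convex program. The exact order of the loss for $d=o(\log n)$ is not determined here. Theorem 12 applies only to linear spaces of centers. We do not know whether a nonlinear family of polynomial size, such as polytopes with polynomially many facets, has bounded loss.
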